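# Causality for Sparsely Recorded Functional Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment and confounders can influence each other at every instant, while the confounders are recorded only a few times. We determine how much $K$ readings per subject can identify when treatment responds to its own history and to the current value of an otherwise arbitrary confounder process. We find the exact minimax width of the identified set over all measurement designs, adaptive or not. For sustained treatment it is twice a weighted Chebyshev approximation error, of size $K^{-(1+o(1))K}$. For a diffusive functional treatment it is twice a Gaussian $L^1$ approximation error, of size $K^{-(1/2+o(1))K}$. Independent uniform reading times attain both values. A fixed grid, however fine, is in the worst case no better than taking no readings. We also find how $K$ must grow for root-$n$ estimation. About $\log n/(2\log\log n)$ readings are necessary for sustained treatment, and they suffice under standard nuisance rates. For a functional treatment with a known dosing rule, the requirement changes from sublogarithmic to polynomial at Hölder exponent $1/2$.

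**Keywords:** Causal Inference; Continuous Time; Functional Data; Partial Identification; Measurement Design.

## 1. Introduction

Causal inference for longitudinal studies adjusts for the confounders at every time when treatment can change (Robins, 1986). In continuous time this has been done for fully observed point processes (Røysland, 2011; Rytgaard et al., 2022; Ryalen et al., 2026). Ying (2024) proposed a framework for functional longitudinal data, where treatment-confounder feedback operates at uncountably many times. Its formulas use entire paths, which are seldom stored. That paper therefore leaves two questions open. To what extent does a discretely observed process identify the effect? How must the number of readings grow with the sample size?

Earlier work mainly studies what happens to discrete-time methods on a grid. Zhang et al. (2011) showed that sequential randomization can fail for the recorded data, and gave remedies under further structural assumptions. Adams et al. (2020) and Sun and Crawford (2023) studied the bias of g-methods as the grid changes. To our knowledge, neither the size of the identified set nor the best measurement design has been determined.

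We answer both questions for treatments driven by their own past and the current confounder value. The identification theorems assume no smoothness, Markov property or outcome model. What matters is whether the reading times are randomized. Suppose outcomes lie in $[-1,1]$ and subjects leave a sustained regime at rate at most one per study period. Any fixed grid can leave an identified set of width above $0.92$. Five randomly timed readings always reduce the width below $4\times10^{-6}$.

The reason is that the inverse probability weight is the exponential of an integral along the path. Polynomials of degree $K$ in such integrals are identified from $K$ random readings. We show that in the worst case nothing more is.

Several ingredients are borrowed.

- The value of random sampling times is known for spectra (Shapiro and Silverman, 1960) and for means of functional data (Cai and Yuan, 2011).
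- Estimating an exponentiated integral by products of random evaluations is a Monte Carlo technique (Wagner, 1988; Beskos et al., 2006). So is the multilevel sampling in Theorem 5 (Giles, 2008; Rhee and Glynn, 2015).
- Our exact lower bounds combine the symmetrization of Minsky and Papert (1969) with the duality between moment matching and polynomial approximation (Lepski et al., 1999).

## 2. Causal Identification from Finitely Many Readings

The study runs over $[0,1]$. We use the following notation.

- $A(t)$ is the treatment and $L(t)$ the confounder. A bar denotes a history. The paths of $L$ are càdlàg, with values in a Polish space containing $\mathbb R$.
- The counterfactuals $L_{\bar a}(t)$ and $Y_{\bar a}\in[-1,1]$ are jointly measurable functions of $\bar a$ and a latent element $\Theta$ with unrestricted law. The value $L_{\bar a}(t)$ depends on $\bar a$ only through $\bar a(t)$.
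- $\mathscr H_t=\sigma\{\Theta,\bar A(t)\}$ and $\mathscr F_t=\sigma\{\bar A(t),\bar L(t)\}$, with the usual augmentation.
- $\mathcal P_K$ is the space of polynomials of degree at most $K$, and $N$ is a standard normal variable.
- $B>0$ is fixed. Positive constants $c,C$ may change from line to line and never depend on $n$ or $K$.

As in Ying (2024), the target for a regime $\mathbb G$ is
$$\psi=\int \mathbb E(Y_{\bar a})\,\mathbb G(\mathrm d\bar a).$$

**Example 1 (Bedside monitoring)** *A clinician reacts to the vital signs currently on a monitor. The drug record is complete, but vital signs are archived only hourly and when a drug is changed. The same number of values could be archived at random times.*

### 2.1. Identification assumptions

**Assumption 1 (Consistency)** *$L=L_{\bar A}$ and $Y=Y_{\bar A}$.*

We consider two kinds of treatment. Write $X(t)=\{t,\bar A(t-),L(t-)\}$.

**Assumption 2 (Switching treatment)** *$A$ is a jump process on a finite set with at least two elements, started at $a_0$. The $\mathscr H_t$-intensity of a switch to $a$ is $\lambda_a\{X(t)\}$, for unknown measurable functions with $\sum_a\lambda_a\le B$. The regime $\mathbb G$ starts at $a_0$ and has bounded intensities $g_a\{t,\bar a(t-)\}$, which vanish wherever $\lambda_a$ does.*

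The *sustained regime* has $g_a=0$ for every $a$. Examples are "always treat" and "never treat".

**Assumption 3 (Functional treatment)** *$A(t)=\int_0^t\mu(s)\,\mathrm ds+W(t)$ for an $\mathscr H_t$-Brownian motion $W$. The drift $\mu(t)=\mu\{t,\bar A(t),L(t)\}$ is given by an unknown measurable function, has càdlàg paths, and satisfies $|\mu|\le B$. The regime $\mathbb G$ is Wiener measure.*

The *switching model* consists of all laws satisfying Assumptions 1 and 2. The *functional model* consists of all laws satisfying Assumptions 1 and 3. Both allow arbitrary feedback from treatment to confounders.

In the switching model, let $T_1<T_2<\cdots$ be the switch times, and put
$$\lambda(t)=\sum_a\lambda_a\{X(t)\},\qquad \Lambda=\int_0^1\lambda(t)\,\mathrm dt,\qquad \Pi=e^{-\int_0^1\sum_ag_a\,\mathrm dt}\prod_k\frac{g_{A(T_k)}\{T_k,\bar A(T_k-)\}}{\lambda_{A(T_k)}\{X(T_k)\}}.$$
In the functional model, put $M=-\int_0^1\mu\,\mathrm dW$ and $V=\int_0^1\mu^2\,\mathrm dt$. The following is standard.

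**Proposition 1 (Inverse probability weighting)** *Let $Q=\Pi e^\Lambda$ in the switching model and $Q=e^{M-V/2}$ in the functional model. Then $\mathbb EQ=1$ and $\psi=\mathbb E(QY)$.*

### 2.2. Measurement designs

The analyst always sees a record $O$, consisting of $\bar A$, $Y$ and, in the switching model, the values $L(T_k-)$. All other knowledge of $L$ comes from readings, which do not affect the subject.

**Definition 1 (Design)** *A design with budget $K$ chooses times $U_1,\dots,U_K\in[0,1)$. Each $U_j$ is a measurable function of $O$, an independent random seed, and $L(U_1),\dots,L(U_{j-1})$. The data are $O$, the seed and the $K$ readings. A **fixed schedule** has constant times. The **uniform design** has independent uniform times.*

This definition even allows retrospective, outcome-dependent sampling, which strengthens our lower bounds. The uniform design can be drawn before the study begins.

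**Definition 2 (Width)** *The identified set $I_D(\mathbb P)$ consists of the values of $\psi$ at all laws in the model that have the same data distribution as $\mathbb P$ under design $D$. The width of $D$ is $\sup_{\mathbb P}\operatorname{diam}I_D(\mathbb P)$.*

Call two laws *$K$-equivalent* if they give $\{O,L(t_1),\dots,L(t_K)\}$ the same distribution for all $t_1,\dots,t_K\in[0,1)$.

**Proposition 2 (A best design at every law)** *Two laws have the same data distribution under the uniform design if and only if they are $K$-equivalent. In that case they have the same data distribution under every design with budget $K$. Hence $I_{\mathrm{unif}}(\mathbb P)\subseteq I_D(\mathbb P)$ for every such $D$ and every $\mathbb P$.*

### 2.3. Exact limits of identification

Define
$$\alpha_K=\min_{q\in\mathcal P_K}\max_{0\le x\le B}|1-e^{-x}q(x)|,\qquad \gamma_K=\min_{q\in\mathcal P_K}\mathbb E\big|e^{BN-B^2/2}-q(N)\big|,$$
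and let $q_K$ attain $\alpha_K$. For $q(x)=\sum_kc_kx^k\in\mathcal P_K$, set
$$\hat q(z_1,\dots,z_K)=\sum_{k=0}^Kc_k\binom Kk^{-1}\sum_{|S|=k}\prod_{j\in S}z_j .$$
If the $z_j$ are independent with mean $s$, then $\hat q$ has mean $q(s)$.

**Theorem 1 (Switching treatments)** *Consider the switching model and let $K\ge1$.*

*(i) For every regime, the uniform design has width at most $2\alpha_K$. More precisely, the quantity*
$$\psi_K=\mathbb E\big[Y\,\Pi\,\hat q_K\{\lambda(U_1),\dots,\lambda(U_K)\}\big]$$
*is identified, and $|\psi-\psi_K|\le\alpha_K$.*

*(ii) For the sustained regime, every design with budget $K$ has width at least $2\alpha_K$.*

*(iii) For the sustained regime, every fixed schedule has width exactly $2\alpha_0=2\tanh(B/2)$.*

*Moreover,*
$$2e^{-B}\frac{(B/4)^{K+1}}{(K+1)!}\le\alpha_K\le2e^{B}\frac{(B/4)^{K+1}}{(K+1)!}.\tag{1}$$

A functional treatment responds to the confounder at every instant, and its record contains no confounder values. The answer is again exact.

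**Theorem 2 (Functional treatments)** *In the functional model, the smallest width among designs with budget $K\ge1$ is $2\gamma_K$, and the uniform design attains it. Every fixed schedule has width exactly $2\gamma_0$. Moreover,*
$$\frac{e^{-B^2/4}}{\sqrt2}\,\frac{(B/\sqrt2)^{K+1}}{\sqrt{(K+1)!}}\le\gamma_K\le e^{B^2/2}\frac{B^{K+1}}{\sqrt{(K+1)!}}.\tag{2}$$

Suppose each subject's number of uniform readings is drawn independently from a distribution with unbounded support. Then the upper bounds apply for every $K$, so $\psi$ is point identified. The mean number of readings can be arbitrarily small.

Some restriction on the treatment's memory is necessary for these factorial bounds. If the intensity may depend on the whole confounder history, every design with a finite budget has width $2\alpha_0$ for the sustained regime (Appendix A.2).

The least favorable laws above have irregular paths, but the gap between grids and random times also appears at ordinary laws. Let $\mathbb P^\circ$ be the following law in the switching model. The confounder is a standard Brownian motion unaffected by treatment. There is at most one switch, with intensity $\lambda_0\{L(t)\}$, where $\lambda_0:\mathbb R\to[0,B]$ has two bounded continuous derivatives and $\lambda_0'(0)\ne0$. The outcome is an independent fair sign.

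**Theorem 3 (A Brownian confounder)** *For the sustained regime and large $K$, every fixed schedule has $\operatorname{diam}I_D(\mathbb P^\circ)\ge c/K$, whereas*
$$\operatorname{diam}I_{\mathrm{unif}}(\mathbb P^\circ)=K^{-(3/2+o(1))K}.$$

### 2.4. Sample size and the number of readings

Now apply a design independently to $n$ independent subjects. We begin with the sustained regime.

Let $T=T_1$ and $\Delta=\mathbb 1(T>1)$. For a process $f$, put $Jf=\int_0^{T\wedge1}f(t)\,\mathrm dt$ and $\|f\|^2=\mathbb EJ(f^2)$. Define also the weaker seminorm
$$\|f\|_*=\sup\big\{|\mathbb EJ(fu)|:\ u(t)=u\{t,L(t-)\},\ \|u\|\le1\big\},$$
which measures only the regression of $f$ on the current state.

Let $h(t)=\mathbb E(QY\mid\mathscr F_{t-})$, in its predictable version. This is the product of the weighting and g-computation processes. Under continuous monitoring, the doubly robust score is (Robins and Rotnitzky, 1992; Ying, 2024)
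$$\Xi=QY+(1-\Delta)h(T)-J(h\lambda),\qquad \mathbb E\Xi=\psi .$$

Let $\hat\lambda(t)\in[0,B]$ and $\hat h(t)\in[-e^B,e^B]$ be functions of $\{t,L(t-)\}$ fitted on an independent sample. If extra readings at fixed times are available, $\hat h(t)$ may also use those taken before $t$. Under the uniform design, let $\hat\psi$ be the sample mean of
$$\hat\Xi=\Delta Y\hat q_K\{\hat\lambda(U_1),\dots,\hat\lambda(U_K)\}+(1-\Delta)\hat h(T)-\frac1K\sum_{j=1}^K\mathbb 1(U_j\le T)\,\hat h(U_j)\hat\lambda(U_j).$$

**Theorem 4 (Estimation for sustained treatment)** *Put $\epsilon=\|\hat\lambda-\lambda\|$. Given the fitted functions,*
$$\mathbb E\Big|\hat\psi-\frac1n\sum_{i=1}^n\Xi_i\Big|\le C\Big\{\alpha_K+\epsilon^2+\epsilon\|\hat h-h\|_*+\frac{K^{-1/2}+\epsilon+\|\hat h-h\|}{\sqrt n}\Big\},\tag{3}$$
*where $C$ depends only on $B$. In the submodel where $L$ takes values in a given finite set containing $\{0,1\}$, and the intensity of the first switch depends on $L(t-)$ alone,*
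$$\inf_{D\text{ of budget }K}\ \inf_{\tilde\psi}\ \sup_{\mathbb P}\mathbb E|\tilde\psi-\psi|\asymp n^{-1/2}+\alpha_K.\tag{4}$$

By (1), the smallest $K$ with $\alpha_K\le n^{-1/2}$ is asymptotic to $\log n/(2\log\log n)$. With that budget, rates $O_p(n^{-1/4})$ for $\epsilon$ and $\|\hat h-h\|_*$ give root-$n$ consistency. Suppose further that these rates are $o_p(n^{-1/4})$, that $\|\hat h-h\|=o_p(1)$, and that $\sqrt n\,\alpha_K\to0$. Then $\sqrt n(\hat\psi-\psi)$ is asymptotically normal with variance $\operatorname{Var}(\Xi)$, as under continuous monitoring.

For functional treatments, estimation depends on path regularity. To isolate the cost of sparse recording we take the dosing rule as known, so that a reading reveals the drift. For $0<\beta\le1$, let $\mathcal M_\beta$ be the functional submodel in which $\mu(t)=L(t)$ and $|L(t)-L(s)|\le B|t-s|^\beta$. Call budgets $K_n$ *sufficient* if some designs and estimators achieve $\sup_{\mathcal M_\beta}\mathbb E|\tilde\psi-\psi|=O(n^{-1/2})$.

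**Theorem 5 (Estimation for functional treatment)** *Let*
$$\kappa_n=\begin{cases}\log n/\log\log n,&\beta>1/2,\\ \log^2n,&\beta=1/2,\\ n^{1/(2\beta)-1},&\beta<1/2.\end{cases}$$
*The budgets $\lceil C\kappa_n\rceil$ are sufficient for some $C$. If $\beta\ne1/2$, every sufficient sequence satisfies $\liminf K_n/\kappa_n>0$. For fixed schedules, both statements hold for every $\beta$ with $n^{1/(2\beta)}$ in place of $\kappa_n$.*

## 3. Discussion

When treatment responds to the current state, continuous-time confounding can be controlled with very few readings, provided their times are random. Every fixed budget leaves some ambiguity, and Theorems 1 and 2 give its exact worst-case size.

Several questions remain. For switching regimes other than the sustained one, we prove only the upper bound. Theorem 5 assumes a known dosing rule and has no matching lower bound at $\beta=1/2$. Our lower bounds let the outcome depend on the whole path, so outcome models could give narrower sets. Finally, we have assumed that readings are free of measurement error.

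## Appendix A. Proofs

All lower bounds use one device. Fix the law of the treatment and confounders, and take a function $\varphi(\Theta,\bar a)\in[-1,1]$. Let $\mathbb P^\varphi$ be the law in which $Y_{\bar a}=\pm1$ has conditional mean $\varphi$. It is generated by appending an independent uniform variable to $\Theta$. Write $O'$ for the record without $Y$. Suppose that
$$\mathbb E\big[\varphi(\Theta,\bar A)\,f\{O',L(t_1),\dots,L(t_K)\}\big]=0\tag{5}$$
for all bounded $f$ and all times. Then $Y$ is a fair sign given these variables, so $\mathbb P^\varphi$, $\mathbb P^0$ and $\mathbb P^{-\varphi}$ are $K$-equivalent. Their targets are $\int\mathbb E\varphi\,\mathrm d\mathbb G$, zero, and $-\int\mathbb E\varphi\,\mathrm d\mathbb G$. For a fixed schedule, (5) is needed only at the scheduled times. In the switching model we always set $\varphi=0$ on nonconstant treatment paths.

We also use symmetrization. If $m$ bits are arranged uniformly at random given their sum $s$, a specified pattern with $u$ ones in $k$ specified positions has probability
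$$(s)_u\,(m-s)_{k-u}/(m)_k,\tag{6}$$
where $(x)_u$ is the falling factorial. This is a polynomial in $s$ of degree $k$.

### A.1. Proofs of Propositions 1 and 2

In the switching model, the conditional density of the switch times and marks given $\Theta$ is $e^{-\Lambda}\prod_k\lambda_{A(T_k)}\{X(T_k)\}$. The density under $\mathbb G$ has the same form with $g_a$, and vanishes wherever the first does. Their ratio is $Q$.

In the functional model, Girsanov's theorem makes $A$ an $\mathscr H_t$-Brownian motion under $Q\cdot\mathbb P$, and leaves the law of $\Theta$ unchanged. In both models, $(\Theta,\bar A)$ therefore has law $\mathbb P_\Theta\otimes\mathbb G$ under $Q\cdot\mathbb P$. This proves Proposition 1.

For Proposition 2, let $f$ be bounded, and continuous in the readings. Equal data distributions under the uniform design give equal values of $\mathbb Ef\{O,L(t_1),\dots,L(t_K)\}$ for almost every $(t_1,\dots,t_K)$. Right continuity extends this to all times.

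Conversely, take two $K$-equivalent laws and any design. We show by induction on $j$ that
$$\{\text{seed},O,L(U_1),\dots,L(U_j),L(t_{j+1}),\dots,L(t_K)\}$$
has the same distribution under both, for all $t_{j+1},\dots,t_K$. This holds for $j=0$. Approximate $U_{j+1}$ from above, within $[0,1)$, by countably valued functions of $U_{j+1}$. For each approximation, the statement for $j+1$ follows from that for $j$ by summing over its values. Right continuity gives the limit. ∎

### A.2. Proof of Theorem 1

*Upper bound.* The measure $\mathbb E\sum_k\mathbb 1\{X(T_k)\in\cdot,\ A(T_k)=a\}$ has density $\lambda_a$ with respect to the law of $X(U_1)$. Both measures are identified, because $L(U_1)=L(U_1-)$ almost surely. Two laws with the same data distribution thus have the same functions $\lambda_a$ outside a null set. Under either law, that set is almost surely visited for zero time and at no switch. Hence $\psi_K$ is identified.

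Given the paths and the outcome, the $\lambda(U_j)$ are independent with mean $\Lambda\in[0,B]$. Therefore
$$|\psi-\psi_K|=\big|\mathbb E[YQ\{1-e^{-\Lambda}q_K(\Lambda)\}]\big|\le\alpha_K .$$

*Lower bound.* The functions $x^ke^{-x}$, $0\le k\le K$, form a Chebyshev system. By the alternation theorem, $1-e^{-x}q_K(x)$ takes the values $\pm\alpha_K$ alternately at some points $x_0^*<\dots<x^*_{K+1}$ of $[0,B]$.

For large $m$, choose integers $0\le s_0<\dots<s_{K+1}\le m$ with $x_i=Bs_i/m\to x_i^*$. The divided difference weights $\nu_i=\prod_{j\ne i}(x_i-x_j)^{-1}$ alternate in sign and annihilate $\mathcal P_K$. Put $z=\sum_i|\nu_i|e^{x_i}$.

Draw $i$ with probability $|\nu_i|e^{x_i}/z$, and then draw bits $\xi_1,\dots,\xi_m$ uniformly with sum $s_i$. Let $L(t)=\xi_j$ on $[(j-1)/m,j/m)$. Allow one switch, with intensity $BL(t-)$, and take $\varphi=\operatorname{sign}\nu_i$ on the constant path. The conditional probability of no switch is $e^{-x_i}$. The left side of (5) is therefore
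$$z^{-1}\sum_i\nu_i\,\mathbb E\Big(f\,\Big|\,\sum_j\xi_j=s_i\Big),$$
where $f$ is evaluated at the constant path and involves at most $K$ bits. By (6), this is zero. The target is
$$z^{-1}\sum_i\nu_ie^{x_i}=z^{-1}\sum_i\nu_ie^{x_i}\{1-e^{-x_i}q_K(x_i)\}.$$
Its absolute value tends to $\alpha_K$. Proposition 2 gives (ii).

*Fixed schedules.* For the sustained regime, $\Pi=\Delta$ is observed. Using the constant $q_0=2/(1+e^{-B})$ in the upper bound shows that every design has width at most $2\alpha_0=2\tanh(B/2)$.

For the reverse inequality, let $E$ be the complement in $[0,1]$ of $\bigcup_j[t_j,t_j+\delta)$, and put $x=B|E|$. Take a bit $\xi$ with mean $e^x/(1+e^x)$. Set $L=\xi\mathbb 1_E$ and $\varphi=2\xi-1$, with the same intensity as before. All readings are zero, $\mathbb E(\varphi e^{-x\xi})=0$, and $\mathbb E\varphi=\tanh(x/2)$. Letting $\delta\to0$ proves (iii).

This also proves the remark on unrestricted memory. Let $L$ display, during $[0,\delta)$, a sequence of $K+1$ bits that is uniform given that its parity is $\xi$, and let $L=0$ afterwards. Use the intensity $B\xi$ on $E=[\delta,1]$ and zero before. Any $K$ of the bits are independent of $\xi$, so (5) holds.

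*Size of $\alpha_K$.* Bernstein's theorem (Meinardus, 1967) states that the uniform distance from $f\in C^{K+1}[0,B]$ to $\mathcal P_K$ equals $2(B/4)^{K+1}|f^{(K+1)}(\eta)|/(K+1)!$ for some $\eta\in[0,B]$. Taking $f(x)=e^x$ and using $e^{-B}\le e^{-x}\le1$ gives (1). ∎

### A.3. Proof of Theorem 2

*Step 1: approximation.* Take $N$ independent of everything else, and set $Z=M+(B^2-V)^{1/2}N$. For every real $u$,
$$\mathbb Ee^{uZ}=e^{u^2B^2/2}\,\mathbb Ee^{uM-u^2V/2}=e^{u^2B^2/2}.$$
So $Z/B$ is exactly standard normal, whatever the feedback. Also, $Q=\mathbb E(e^{Z-B^2/2}\mid\mathscr H_1)$.

Let $q$ attain $\gamma_K$. Odd moments of $N$ vanish, so $\mathbb E\{q(Z/B)\mid\mathscr H_1\}=p(M,V)$ for a polynomial $p$ of total degree at most $K$ that does not depend on the law. Jensen's inequality gives
$$|\psi-\mathbb E\{Yp(M,V)\}|\le\mathbb E|Q-p(M,V)|\le\gamma_K.\tag{7}$$

*Step 2: identification.* For each $t<1$, right continuity and boundedness give
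$$\delta^{-1}\mathbb E\{A(t+\delta)-A(t)\mid\bar A(t),L(t)\}\to\mu(t)\quad\text{in }L^1.$$
Thus $K$-equivalent laws have the same function $\mu(t,\cdot)$, almost everywhere under the common law of $\{\bar A(t),L(t)\}$.

Let $M_m$ and $V_m$ be the left Riemann sums, on the grid of mesh $1/m$, for $M=-\int\mu\,\mathrm dA+\int\mu^2\,\mathrm dt$ and $V$. They converge in every $L^r$, $r<\infty$, by the Burkholder–Davis–Gundy inequality and dominated convergence. Each summand is a function of $\bar A$ and one value of $L$. Hence $Yp(M_m,V_m)$ is a sum of functions of $O$ and at most $K$ values of $L$, and its mean is the same under $K$-equivalent laws. So is the limit $\mathbb E\{Yp(M,V)\}$.

By (7), the uniform design has width at most $2\gamma_K$. Using a constant $q$ shows that every design has width at most $2\gamma_0$.

*Step 3: a least favorable law.* Under a reference law $\mathbb P^*$, let $A$ be a Brownian motion on $[0,\infty)$, and let $\xi_1,\dots,\xi_m$ be independent fair signs, independent of $A$. Define $\varepsilon$ by $m\varepsilon^2=1-m^{-1/4}$. Put $\tau_0=0$ and
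$$\tau_j=\inf\{t>\tau_{j-1}:|A(t)-A(\tau_{j-1})|=\varepsilon\},\qquad \eta_j=\{A(\tau_j)-A(\tau_{j-1})\}/\varepsilon .$$
The increments of $\tau_j$ are independent, with mean $\varepsilon^2$ and variance $2\varepsilon^4/3$. Hence $\mathbb P^*(\tau_m\le1)\to1$.

Let $L=\xi_j$ on $[\tau_{j-1},\tau_j)$ and $L=0$ from $\tau_m$ onwards. This is a nonanticipating response to treatment. Take $\mu=BL$, and define $\mathbb P$ by the density $\exp(\int_0^1\mu\,\mathrm dA-\frac12\int_0^1\mu^2\,\mathrm dt)$. By Girsanov's theorem it satisfies Assumption 3. On $\{\tau_m\le1\}$ the density equals
$$\exp(BZ_m-B^2\tau_m/2),\qquad Z_m=\varepsilon\sum_j\xi_j\eta_j .$$

Put $d_m=\min_{q\in\mathcal P_K}\mathbb E^*|1-e^{BZ_m}q(Z_m)|$. Finite-dimensional $L^1$–$L^\infty$ duality gives a function $|\varphi_m|\le1$ such that
$$\mathbb E^*\varphi_m(Z_m)=d_m,\qquad \mathbb E^*\{\varphi_m(Z_m)e^{BZ_m}q(Z_m)\}=0\quad(q\in\mathcal P_K).$$
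Take $\varphi=\varphi_m(Z_m)\mathbb 1(\tau_m\le1)$.

Under $\mathbb P^*$, the products $\xi_j\eta_j$ are independent fair signs, independent of $A$. Given $A$, the function $f$ in (5) involves at most $K$ of them. By (6), $\mathbb E^*(f\mid A,Z_m)$ is a polynomial in $Z_m$ of degree at most $K$. Since $\tau_m$ is a function of $A$, (5) follows. The target is $d_m\mathbb P^*(\tau_m\le1)$.

Now $Z_m$ converges in law to $N$, and $\mathbb E^*e^{uZ_m}\le e^{u^2/2}$. The convex functions of $q$ defining $d_m$ therefore converge pointwise to $\mathbb E|1-e^{BN}q(N)|$. This limit is coercive on the finite-dimensional space $\mathcal P_K$, so the minima converge. Tilting by $e^{BN-B^2/2}$ and reflecting $N$ shows that the limiting minimum is $\gamma_K$. Every design thus has width at least $2\gamma_K$.

For a fixed schedule, set $L=0$ outside the set $E$ of Appendix A.2. Apply this construction with $K=0$ to the Brownian motion formed by concatenating the increments of $A$ over $E$. By scaling, the width is at least $2\gamma_0$ evaluated at $B|E|^{1/2}$. This quantity is continuous in $B$, so we may let $\delta\to0$.

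*Step 4: size of $\gamma_K$.* Let $\mathrm{He}_k$ be the monic Hermite polynomials orthogonal under the law of $N$. Truncating $e^{Bx-B^2/2}=\sum_kB^k\mathrm{He}_k(x)/k!$ gives $\gamma_K^2\le\sum_{k>K}B^{2k}/k!$, and hence the upper bound in (2).

The function $u(x)=\mathrm{He}_{K+1}(\sqrt2x)e^{-x^2/2}$ satisfies $|u|\le\sqrt{(K+1)!}$ (Indritz, 1961). Also,
$$\mathbb E\{u(N)f(N)\}=2^{-1/2}\,\mathbb E\{\mathrm{He}_{K+1}(N)f(N/\sqrt2)\}.$$
This vanishes for $f\in\mathcal P_K$. It equals $2^{-1/2}e^{-B^2/4}(B/\sqrt2)^{K+1}$ for $f(x)=e^{Bx-B^2/2}$. The lower bound follows. ∎

### A.4. Proof of Theorem 3

Partition $[0,1]$ into intervals $I_j$ of lengths $\delta_j\le1/K$. Let $\mathscr G$ be generated by the values of $L$ at the endpoints, and let $L'$ be a conditionally independent copy of $L$ given $\mathscr G$. The variables
$$d_j=\int_{I_j}\{\lambda_0(L)-\lambda_0(L')\}\,\mathrm dt$$
are conditionally independent and symmetric.

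Choose $r>0$ such that $|\lambda_0'|\ge|\lambda_0'(0)|/2$ on $[-r,r]$. Let $F$ be the event that all endpoint values lie in $[-r,r]$. Then $\mathbb P^\circ(F)\ge\mathbb P^\circ(\sup|L|\le r)>0$.

On $F$, expand $\lambda_0$ around the linear interpolant of the endpoint values. The linear term of $d_j$ is Gaussian with variance at least $c\delta_j^3$, because $\lambda_0'$ has constant sign on $[-r,r]$ and the Brownian bridge has nonnegative covariance. The remainder has absolute mean at most $C\delta_j^2$. So for large $K$,
$$\mathbb E(|d_j|\mid\mathscr G)\ge c\delta_j^{3/2}\quad\text{on }F.\tag{8}$$

For a union $I$ of these intervals, let $S_I=\exp\{-\int_I\lambda_0(L)\,\mathrm dt\}$, define $S_I'$ from $L'$ in the same way, and set
$$\varphi_I=\mathbb E\{S_I'\operatorname{sign}(S_I'-S_I)\mid L\}.$$
Exchanging $L$ and $L'$ shows that
$$|\varphi_I|\le1,\qquad \mathbb E(S_I\varphi_I\mid\mathscr G)=0,\qquad \mathbb E(\varphi_I\mid\mathscr G)=\tfrac12\mathbb E(|S_I-S_I'|\mid\mathscr G).\tag{9}$$

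*Fixed schedules.* Use as endpoints the scheduled times and the multiples of $1/K$. There are at most $2K$ intervals. By (9), $\varphi=\varphi_{[0,1]}$ satisfies (5) at the scheduled times. Khintchine's inequality, Jensen's inequality and (8) give
$$\mathbb E\varphi\ge\tfrac12e^{-B}\,\mathbb E\Big|\sum_jd_j\Big|\ge c\Big(\sum_j\delta_j^3\Big)^{1/2}\ge c/K .$$

*Lower bound for all designs.* Use $K+1$ equal intervals and $\varphi=\prod_j\varphi_{I_j}$. Any $K$ times miss the interior of some interval, so conditional independence and (9) give (5). By (8) and (9), $\mathbb E\varphi\ge c(cK^{-3/2})^{K+1}$.

*Upper bound.* Let $m=\lceil K/\log K\rceil$, and let $k$ be the largest even integer not exceeding $K-m$. Put
$$\Lambda_0=\frac1m\sum_{j=0}^{m-1}\lambda_0\{L(j/m)\},\qquad \rho=\int_0^1\lambda_0(L)\,\mathrm dt-\Lambda_0 .$$
A law that is $K$-equivalent to $\mathbb P^\circ$ has the same intensity, by Appendix A.2. Its target is therefore $\mathbb E(\Delta Ye^{\Lambda_0+\rho})$.

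The quantities $\mathbb E(\Delta Ye^{\Lambda_0}\rho^i)$ for $i<k$, and $\mathbb E\rho^k$, are integrals of expectations involving at most $K$ times. They equal their values under $\mathbb P^\circ$, where the former vanish. Taylor's theorem gives $|\psi|\le e^B\,\mathbb E^\circ\rho^k/k!$.

Under $\mathbb P^\circ$, Itô's formula gives
$$\rho=\int_0^1(\lceil mt\rceil/m-t)\{\lambda_0'(L)\,\mathrm dL+\tfrac12\lambda_0''(L)\,\mathrm dt\}.$$
The martingale part has quadratic variation at most $C/m^2$, and the drift part is at most $C/m$. Thus $\mathbb E^\circ\rho^k\le(C\sqrt k/m)^k$, and $|\psi|\le K^{-(3/2+o(1))K}$. ∎

### A.5. Proof of Theorem 4

Let $z_1,\dots,z_K$ be independent with mean $s$ and variance $\sigma^2$. A symmetric multiaffine polynomial is determined by its values on the diagonal, so
$$\hat q(z)=\sum_{k=0}^K\frac{q^{(k)}(s)}{k!}\binom Kk^{-1}\sum_{|S|=k}\prod_{j\in S}(z_j-s).$$
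These products are orthogonal, and $(K)_k\ge(K/e)^k$. Hence
$$\operatorname{Var}\hat q=\sum_{k=1}^K\frac{q^{(k)}(s)^2\sigma^{2k}}{k!\,(K)_k}\le\max_kq^{(k)}(s)^2\,\big(e^{e\sigma^2/K}-1\big).\tag{10}$$

By alternation, $q_K$ interpolates $e^x$ at $K+1$ points of $[0,B]$. By Rolle's theorem, $q_K^{(k)}$ interpolates it at $K+1-k$ points. The interpolation error formula then gives $|q_K^{(k)}|\le2e^{2B}$ on $[0,B]$.

Given the paths and the outcome, $\hat\Xi$ therefore has variance at most $C/K$ and mean
$$\bar\Xi=\Delta Yq_K(J\hat\lambda)+(1-\Delta)\hat h(T)-J(\hat h\hat\lambda).$$
For bounded predictable $f$, we have $\mathbb E\{(1-\Delta)f(T)\}=\mathbb EJ(f\lambda)$ and $\mathbb E(QY\,Jf)=\mathbb EJ(hf)$. Also $|q_K(x)-e^x|\le e^B\alpha_K$ on $[0,B]$. Expanding $e^{J\hat\lambda}$ around $J\lambda$ yields
$$\mathbb E\bar\Xi-\psi=\mathbb EJ\{(h-\hat h)(\hat\lambda-\lambda)\}+O(\alpha_K+\epsilon^2).$$
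Comparing term by term also gives
$$\{\mathbb E(\bar\Xi-\Xi)^2\}^{1/2}\le C(\alpha_K+\epsilon+\|\hat h-h\|).$$
These bounds on the mean and variance of $\hat\Xi-\Xi$ prove (3).

For (4), use half of the sample for fitting. For each state $l$, let $p_l=\mathbb EJ\mathbb 1(L=l)$. Let $\hat p_l$ be the proportion of readings with $U_j\le T$ and $L(U_j)=l$. Let $\hat r_l$ be the proportion of subjects with $T\le1$ and $L(T-)=l$. Their means are $p_l$ and $\lambda_lp_l$, and their variances are at most $Cp_l/n$.

Take $\hat\lambda_l=\min(B,\hat r_l/\hat p_l)$, or zero if $\hat p_l=0$. Then
$$p_l|\hat\lambda_l-\lambda_l|\le|\hat r_l-\lambda_l\hat p_l|+B|\hat p_l-p_l|,$$
so $\mathbb E\epsilon^2\le C/n$. The upper bound follows from (3) with $\hat h=0$.

The laws used for Theorem 1(ii) belong to this submodel, so the risk is at least $\alpha_K$. The bound $c/\sqrt n$ holds already for estimating the mean of a random sign when no one switches. ∎

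### A.6. Proof of Theorem 5

*Upper bounds.* Write $\log Q=-\int L\,\mathrm dA+\frac12\int L^2\,\mathrm dt$. Let $S_r$ be the same expression with $L$ frozen at the left endpoints of the dyadic intervals of length $2^{-r}$. Each of these variables is a bounded term plus an integral against $W$ with bounded integrand. They are thus uniformly sub-Gaussian. The Itô isometry and the Cauchy–Schwarz inequality give
$$\mathbb E|Q-e^{S_r}|\le C2^{-r\beta}.$$
Choose $R$ with $2^{-R\beta}\asymp n^{-1/2}$. The sample mean of $Ye^{S_R}$ proves the upper bound for fixed schedules.

For random designs, telescope $S_R=\sum_{r=0}^R\sum_{j=1}^{n_r}d_{rj}$, where $n_0=1$ and $n_r=2^{r-1}$ for $r\ge1$. Here $d_{01}=S_0$. For $r\ge1$, $d_{rj}$ is the contribution to $S_r-S_{r-1}$ from the right half of the $j$th interval of level $r-1$. Each term is computable from $\bar A$ and two readings, and
$$|d_{rj}|\le C2^{-r(\beta+1/2)}(1+|N_{rj}|),$$
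where $N_{rj}$ is a standardized increment of $W$.

Put $\Sigma=\sum_{r\le R}2^{r(1/2-\beta)}$ and $\pi_r=2^{r(1/2-\beta)}/\Sigma$. Draw $r$ with probability $\pi_r$, draw $j$ uniformly, and form $z=n_rd_{rj}/\pi_r$. Given the paths, $z$ has mean $S_R$ and variance
$$\sigma^2\le C\Sigma^2\sum_r\frac{\pi_r}{n_r}\sum_j(1+N_{rj}^2).$$
By Jensen's inequality, $\mathbb E\exp(c\sigma^2/\Sigma^2)\le C$.

Make $k$ independent draws, which use $2k$ readings. Let $q$ be the Taylor polynomial of $e^x$ of degree $k$. By (10), the conditional second moment of $\hat q$ is at most $\exp(2|S_R|+e\sigma^2/k)$. This has bounded expectation when $k\ge C\Sigma^2$. Moreover,
$$\mathbb E|e^{S_R}-q(S_R)|\le\mathbb E\big(e^{|S_R|}|S_R|^{k+1}\big)/(k+1)!\le(C/\sqrt k)^k .$$
The sample mean of $Y\hat q$ thus has risk $O(n^{-1/2})$ when $k\ge C\max(\Sigma^2,\log n/\log\log n)$. In the three cases, $\Sigma^2$ has order $1$, $\log^2n$ and $n^{1/(2\beta)-1}$.

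*Lower bounds.* Divide $[0,1]$ into $m$ equal intervals $I_j$. Put $\phi(t)=Bm^{1-\beta}\operatorname{dist}(t,m^{-1}\mathbb Z)$, and let $L=\xi_j\phi$ on $I_j$ for independent fair signs $\xi_j$. This defines a law in $\mathcal M_\beta$.

Let $b_j=\int_{I_j}\phi\,\mathrm dA$. Under $\mathbb P^*=\mathbb P_\Theta\otimes\mathbb G$, the $b_j$ are independent centered normal variables with variance $B^2m^{-1-2\beta}/12$. The density $\mathrm d\mathbb P/\mathrm d\mathbb P^*$ is a constant multiple of $\prod_je^{\xi_jb_j}$.

First take $m=K+1$ and
$$\varphi=\prod_j\big\{-\xi_j\operatorname{sign}(b_j)e^{-\xi_jb_j-|b_j|}\big\}.$$
Its product with the density is odd in each $\xi_j$, and any $K$ times miss some interval. So (5) holds. The target is
$$\{\mathbb E^*(e^{-|b_1|}\sinh|b_1|)\}^m\ge(cm^{-\beta-1/2})^m.$$
Sufficient budgets must therefore satisfy $K_n\ge c\log n/\log\log n$ for large $n$.

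Next take $m=8nK$, and set
$$\chi_j=m^{-1/2}\operatorname{sign}(b_j)(\xi_j-\tanh b_j),\qquad \varphi=e^{-2}\operatorname{Im}\prod_j(1+\mathrm i\chi_j).$$
Since $\chi_j^2\le4/m$, we have $|\varphi|\le1$. Under $\mathbb P^*$, the $\chi_j$ are independent with mean $-\theta$, where $\theta=m^{-1/2}\mathbb E^*\tanh|b_1|\asymp m^{-1-\beta}$. For large $m$, the target has absolute value
$$e^{-2}|\operatorname{Im}(1-\mathrm i\theta)^m|\asymp m^{-\beta}.$$

Under $\mathbb P^0$, given $O$ and the seed, the $\xi_j$ are independent with means $\tanh b_j$, so the $\chi_j$ are centered. Let each reading reveal the sign in its interval, which can only add information. Adaptive revelation leaves the conditional laws of the unrevealed signs unchanged. The likelihood ratio of one subject's data under $\mathbb P^\varphi$ to that under $\mathbb P^0$ is therefore
$$1+e^{-2}Y\operatorname{Im}\zeta,\qquad \zeta=\prod_{j\text{ revealed}}(1+\mathrm i\chi_j).$$
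Here $\mathbb E^0\zeta=1$ and $|\zeta|^2\le e^{4K/m}$, so $\mathbb E^0(\operatorname{Im}\zeta)^2\le e^{4K/m}-1$. The chi-square divergence for $n$ subjects is at most $e^{1/2}-1$, and the total variation distance is below $1/2$. Le Cam's two-point bound gives risk at least $c(nK)^{-\beta}$. Sufficient budgets must therefore satisfy $K_n\ge cn^{1/(2\beta)-1}$ for large $n$.

Finally, consider a fixed schedule, enlarged if necessary so that $K$ is large. Take $m=2K$, keep $K$ intervals containing no scheduled time, and set $L=0$ elsewhere. Use the last choice of $\varphi$, with the product over the kept intervals only. All readings are zero and $\mathbb E(\varphi\mid\bar A)=0$, so (5) holds at the scheduled times. The target has absolute value of order $K^{-\beta}$. This forces $K_n\ge cn^{1/(2\beta)}$. ∎

## References

R. Adams, S. Saria, and M. Rosenblum. The impact of time series length and discretization on longitudinal causal estimation methods. arXiv:2011.15099, 2020.

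A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 68:333–382, 2006.

T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics*, 39:2330–2355, 2011.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617, 2008.

J. Indritz. An inequality for Hermite polynomials. *Proceedings of the American Mathematical Society*, 12:981–983, 1961.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

G. Meinardus. *Approximation of Functions: Theory and Numerical Methods*. Springer, 1967.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

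C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63:1026–1043, 2015.

J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7:1393–1512, 1986.

J. M. Robins and A. Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*, pages 297–331. Birkhäuser, 1992.

K. Røysland. A martingale approach to continuous-time marginal structural models. *Bernoulli*, 17:895–915, 2011.

P. C. Ryalen, M. J. Stensrud, and K. Røysland. On causal inference with marked point process data. arXiv:2604.12977, 2026.

H. C. Rytgaard, T. A. Gerds, and M. J. van der Laan. Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *Annals of Statistics*, 50:2469–2491, 2022.

H. S. Shapiro and R. A. Silverman. Alias-free sampling of random noise. *Journal of the Society for Industrial and Applied Mathematics*, 8:225–248, 1960.

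J. Sun and F. W. Crawford. The role of discretization scales in causal inference with continuous-time treatment. arXiv:2306.08840, 2023.

W. Wagner. Unbiased multi-step estimators for the Monte Carlo evaluation of certain functional integrals. *Journal of Computational Physics*, 79:336–352, 1988.

A. Ying. Causality for functional longitudinal data. *Proceedings of Machine Learning Research*, 236:665–687, 2024.

M. Zhang, M. M. Joffe, and D. S. Small. Causal inference for continuous-time processes when covariates are observed only at discrete times. *Annals of Statistics*, 39:131–173, 2011.
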